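\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\x{\bm{x}}
\def\w{\bm{w}}
\def\q{\bm{q}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\L{\mathcal{L}}
\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}

\title{On the Convergence of Augmented Gini Impurity\\ via a Common Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented Gini impurity of Xu, Chen and Gao allows a decision tree to account for a class that never occurs in its labeled data. Their main theorem says that this criterion converges to the optimal squared loss of a node. This work gives a short proof of that theorem. We observe that the clipped class estimates are sample averages divided by one \textit{common denominator}. The theorem then follows from a deterministic bound on a ratio, together with Hoeffding's inequality and a union bound. The proof removes a factor linear in the number of classes, and it needs only one of the two original conditions on node size. It applies unchanged to deep neural trees, which previously required a separate analysis. We finally show that a finer concentration step gives a bound that does not depend on the number of classes at all.
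\end{abstract}

\section{Introduction}

A classifier deployed in an open environment may meet a class for which it has seen no labels. This is the problem of learning with augmented class, where unlabeled data from the testing distribution provide the only evidence of the new class. \citet{Da2014} used such data to place decision boundaries. \citet{Zhang2020} used them to estimate the testing risk without bias, and \citet{Shu2023} extended the estimator to general losses.

\citet{Xu2025} brought this setting to forests with a splitting criterion called the \textit{augmented Gini impurity}. Suppose that there are $\kappa$ known classes, $n_l$ labeled examples and $n_u$ unlabeled instances. Their main result (Theorem~1 there) compares the impurity $\G_\C$ of a node $\C$ with its optimal squared loss $\L^*_\C$. With confidence $1-\delta$, it gives
\begin{equation}\label{eq:original}
|\L^*_\C-\G_\C|\leq O\left(\frac{\kappa(1+\sqrt{\gamma})\sqrt{\ln(\kappa/\delta)}}{\gamma}\left(\frac{1}{\sqrt{n_l}}+\frac{1}{\sqrt{n_u}}\right)\right)
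\end{equation}
if the node holds at least a $\gamma$-fraction of each of the two samples.

The original proof, which is the only one we know of, goes through four lemmas. It first handles the augmented class by an auxiliary count weighted with the unknown class posterior. It then treats each known class as a product of two estimates, with a separate case for purely augmented nodes. It has four concentration steps, two of them over the random subsamples that fall into the node. Three further lemmas give the counterpart for neural trees.

This work shows that these steps can be avoided. Our contributions are the following:
\begin{itemize}
\item We prove Eqn.~\eqref{eq:original} by writing all class estimates over a common denominator. One inequality then covers both known and augmented classes, and one concentration step over the full samples completes the proof. The leading factor $\kappa$ and the condition on labeled data both disappear.
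\item We obtain the theorem for deep neural trees from the same proof. Here the dependence on $\gamma$ also improves from $1/\gamma^2$ to $1/\gamma$, and three of the four original conditions are dropped.
\item As a supplement, we sharpen both bounds to $16\sqrt{\ln(2/\delta)/(\gamma\min\{n_l,n_u\})}$. This refinement is not used in the first two results.
\end{itemize}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:tree} treats decision trees, Section~\ref{sec:deep} treats neural trees and the sharper bound, and Section~\ref{sec:con} concludes. Appendices~\ref{app:lem1} and~\ref{app:thm1} contain the whole proof of the main theorem.

\section{Preliminaries}\label{sec:pre}

Write $[k]=\{1,\ldots,k\}$. Let $\D$ be a distribution over $\X\times[\kappa+1]$ with $\X\subseteq\mathbb{R}^d$. The classes in $[\kappa]$ are known, and $\kappa+1$ is the augmented class. As in \citep{Zhang2020,Xu2025}, we work under the \emph{class shift assumption} throughout.

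\begin{assumption}\label{ass:shift}
We have $\D=(1-\theta)\D_{\mathrm{kc}}+\theta\D_{\mathrm{ac}}$, where $\theta\in(0,1)$, and $\D_{\mathrm{kc}}$ and $\D_{\mathrm{ac}}$ are distributions over $\X\times[\kappa]$ and $\X\times\{\kappa+1\}$, respectively.
\end{assumption}

The labeled sample $S_l$ consists of $n_l$ i.i.d.\ draws from $\D_{\mathrm{kc}}$. The unlabeled sample $S_u$ consists of $n_u$ i.i.d.\ draws from the marginal of $\D$ on $\X$. We put
\[
n=\min\{n_l,n_u\}\ .
\]
We use $\I[\cdot]$ for the indicator, $(z)_+$ for $\max(0,z)$, $\Delta_{\kappa+1}$ for the set of probability vectors in $\mathbb{R}^{\kappa+1}$, and $\tilde{\bm{y}}$ for the one-hot vector of a label $y$.

The only result we quote is the inequality of \citet{Hoeffding1963}. If $\hat m$ is an average of $N$ i.i.d.\ variables in $[0,1]$ with mean $m$, then
\begin{equation}\label{eq:hoeffding}
\Pr\left[|\hat m-m|>t\right]\leq 2e^{-2Nt^2}\quad\text{for every } t>0\ .
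\end{equation}

\section{Our Analysis for Decision Trees}\label{sec:tree}

This section recalls the criterion and bounds its error by the deviations of $\kappa+2$ sample averages.

\subsection{Augmented Gini Impurity}

A node is a fixed measurable set $\C\subseteq\X$ of positive probability under $\D$. Let $n_{\C,l}$ and $n_{\C,u}$ count the points of $S_l$ and $S_u$ that lie in $\C$. Only the case $n_{\C,u}>0$ is relevant to the theorem.

\begin{definition}[\citealp{Xu2025}]\label{def:hard}
For $n_{\C,u}>0$, the augmented Gini impurity of $\C$ is $\G_\C=1-\sum_{k\in[\kappa+1]}\vartheta_k^2$, where
\[
\vartheta_{\kappa+1}=\left(1-\frac{(1-\theta)n_u n_{\C,l}}{n_l n_{\C,u}}\right)_+
\quad\text{and}\quad
\vartheta_k=(1-\vartheta_{\kappa+1})\sum_{(\x,y)\in S_l}\frac{\I[\x\in\C,\,y=k]}{\max(1,n_{\C,l})}\quad\text{for } k\in[\kappa]\ .
\]
\end{definition}

The vector $\bm{\vartheta}=(\vartheta_1,\ldots,\vartheta_{\kappa+1})$ estimates the vector $\q$ of class probabilities $q_k=\Pr_\D[y=k\mid\x\in\C]$. The impurity estimates the optimal squared loss
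\[
\L^*_\C=\min_{\w\in\Delta_{\kappa+1}}\E_{\D}\left[\|\w-\tilde{\bm{y}}\|_2^2\mid\x\in\C\right]\ .
\]

\subsection{Convergence via a Common Denominator}

Let $\mu(\x)=\I[\x\in\C]$. We consider the mass of the node, the mass of each known class $k\in[\kappa]$ in it, and their estimates:
\begin{equation}\label{eq:masses}
\begin{aligned}
p&=\E_\D[\mu(\x)]\ , & \hat p&=\frac{1}{n_u}\sum_{\x\in S_u}\mu(\x)\ ,\\
a_k&=\E_\D\big[\mu(\x)\I[y=k]\big]\ ,\qquad & \hat a_k&=\frac{1-\theta}{n_l}\sum_{(\x,y)\in S_l}\mu(\x)\I[y=k]\ .
\end{aligned}
\end{equation}
The index $0$ stands for all known classes together, that is, $a_0=\sum_{k\in[\kappa]}a_k$ and $\hat a_0=\sum_{k\in[\kappa]}\hat a_k$. The largest deviation is
\begin{equation}\label{eq:eps}
\varepsilon=\max\big\{|\hat p-p|,\ |\hat a_0-a_0|,\ |\hat a_1-a_1|,\ \ldots,\ |\hat a_\kappa-a_\kappa|\big\}\ .
\end{equation}

The key observation is that the clipping in Definition~\ref{def:hard} only changes a denominator. With $s=\max(\hat p,\hat a_0)$, we have
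\begin{equation}\label{eq:key}
\bm{\vartheta}=\Big(\frac{\hat a_1}{s},\ldots,\frac{\hat a_\kappa}{s},\,1-\frac{\hat a_0}{s}\Big)
\quad\text{and}\quad
\q=\Big(\frac{a_1}{p},\ldots,\frac{a_\kappa}{p},\,1-\frac{a_0}{p}\Big)\ .
\end{equation}
The division by $n_{\C,l}$ has canceled, so a small labeled count does no harm. This leads to a deterministic bound.

\begin{lemma}\label{lem:det}
For any samples with $\hat p>0$, we have $|\L^*_\C-\G_\C|\leq 4\varepsilon/\hat p$.
\end{lemma}

Lemma~\ref{lem:det} and Assumption~\ref{ass:shift} give the main theorem.

\begin{theorem}\label{thm:hard}
Fix a node $\C$ and $\gamma,\delta\in(0,1)$. On an event of probability at least $1-\delta$, the condition $n_{\C,u}\geq\gamma n_u$ implies
\[
|\L^*_\C-\G_\C|\leq\frac{4}{\gamma}\sqrt{\frac{\ln((2\kappa+4)/\delta)}{2n}}\ .
\]
\end{theorem}

This theorem contains Theorem~1 of \citet{Xu2025}. Indeed, Eqn.~\eqref{eq:original} abbreviates an explicit sum of four positive terms at the end of their proof, one of which is
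\[
\frac{2\kappa+2}{\gamma}\sqrt{\frac{\ln(12(\kappa+1)/\delta)}{2n}}\ .
\]
Our bound is smaller than this single term for all $\kappa\geq1$, $\gamma$, $\delta$, $n_l$ and $n_u$. Appendix~\ref{app:lem1} proves Eqn.~\eqref{eq:key} and Lemma~\ref{lem:det}, and Appendix~\ref{app:thm1} deduces the theorem.

Notice that the conditions on node size are themselves random. Both here and in Eqn.~\eqref{eq:original}, $\delta$ bounds the probability that the conditions hold and the inequality fails. Neither statement can be read as a probability conditional on the node being large. To see this, take $\kappa=1$, $\theta=1/2$, $n_l=n_u$ and a node with no augmented mass, and let $p\to0$. Given that both counts are at least $\gamma n$, they both equal $\lceil\gamma n\rceil$ with probability tending to one. Then $\G_\C=1/2$ and $\L^*_\C=0$, however large $n$ is.

\section{Deep Neural Trees}\label{sec:deep}

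This section turns to neural trees \citep{Kontschieder2015}, which route an instance to a leaf at random. No new argument is needed, because our proof never uses that $\mu$ takes only the values $0$ and $1$.

\subsection{Augmented Gini Impurity for Soft Leaves}

Fix a neural tree and one of its leaves $\B$. Given $(\x,y)$, the instance reaches $\B$ with probability $\mu(\x)\in(0,1)$, the product of the sigmoid gates along the path. Let $n_{\B,l}$ and $n_{\B,u}$ be the sums of $\mu(\x)$ over $S_l$ and $S_u$.

\begin{definition}[\citealp{Xu2025}]\label{def:soft}
The augmented Gini impurity of $\B$ is $\G_\B=1-\sum_{k\in[\kappa+1]}\vartheta_k^2$, where
\[
\vartheta_{\kappa+1}=\left(1-\frac{(1-\theta)n_u n_{\B,l}}{n_l n_{\B,u}}\right)_+
\quad\text{and}\quad
\vartheta_k=(1-\vartheta_{\kappa+1})\sum_{(\x,y)\in S_l}\frac{\mu(\x)\I[y=k]}{n_{\B,l}}\quad\text{for } k\in[\kappa]\ .
\]
\end{definition}

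We define $\q$ and $\L^*_\B$ as before, conditioning now on the event that $\x$ reaches $\B$. We keep the notation of Eqns.~\eqref{eq:masses} and~\eqref{eq:eps} with the present $\mu$.

\begin{theorem}\label{thm:soft}
Fix a leaf $\B$ and $\gamma,\delta\in(0,1)$. On an event of probability at least $1-\delta$, the condition $n_{\B,u}\geq\gamma n_u$ implies
\[
|\L^*_\B-\G_\B|\leq\frac{4}{\gamma}\sqrt{\frac{\ln((2\kappa+4)/\delta)}{2n}}\ .
\]
\end{theorem}

This theorem contains Theorem~2 of \citet{Xu2025}. That result has a leading factor of order $\kappa/\gamma^2$, and it also requires $n_{\B,l}/n_l$, $\E_\D[\mu(\x)]$ and $\E_{\D_{\mathrm{kc}}}[\mu(\x)]$ to be at least $\gamma$. The proof is in Appendix~\ref{app:thm2}.

\subsection{A Sharper Bound for Both Types of Trees}

Since Lemma~\ref{lem:det} is deterministic, any better bound on $\varepsilon$ improves both theorems. The $\kappa+2$ means in Eqn.~\eqref{eq:eps} sum to at most $3p$, and the next lemma makes use of this fact.

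\begin{lemma}\label{lem:max}
Fix a node or a leaf, and $\lambda,\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\varepsilon\leq 3\lambda p+\frac{\ln(2/\delta)}{\lambda n}\ .
\]
\end{lemma}

Combining Lemmas~\ref{lem:det} and~\ref{lem:max}, we get

\begin{theorem}\label{thm:sharp}
Theorems~\ref{thm:hard} and~\ref{thm:soft} remain true with the right-hand side replaced by
\[
16\sqrt{\frac{\ln(2/\delta)}{\gamma n}}\ .
\]
\end{theorem}

This theorem says that the error is controlled by the effective sample size $\gamma n$ alone, for any number of classes. The proofs are in Appendices~\ref{app:lem2} and~\ref{app:thm3}.

\subsection{Related Works}

The criterion and its first convergence theorems are due to \citet{Xu2025}. We share two elementary steps with their proof. One is the identity between Gini impurity and optimal squared loss, which goes back to \citet{Breiman1984}. The other is the factorization of $\vartheta_k^2-q_k^2$. They bound each factor $\vartheta_k+q_k$ by $2$, whereas we use that these factors sum to $2$, which saves the factor $\kappa$.

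Learning from positive and unlabeled data corresponds to $\kappa=1$. \citet{Kiryo2017} clipped the risk estimator at zero in this setting. \citet{Wilton2022} derived tree impurities from it, using the same estimates of node masses as in Eqn.~\eqref{eq:masses}. Our bound on the difference of two ratios is standard; \citet{Maity2020}, for example, used a similar one under label shift. What we add is Eqn.~\eqref{eq:key}, which makes that bound apply to all the clipped estimates at once.

For fully labeled data, \citet{Rutkowski2013}, \citet{DeRosa2017} and \citet{Pham2026} studied the concentration of the Gini criterion by bounded differences. \citet{Kontorovich2024} bounded the largest deviation of empirical frequencies over arbitrary alphabets, in part by replacing a maximum with a sum of even moments. Lemma~\ref{lem:max} combines this idea with the usual Chernoff--Bernstein calculation, and we claim no novelty for the technique.

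\section{Conclusion}\label{sec:con}

This work revisits the convergence of the augmented Gini impurity. Once the class estimates are written over a common denominator, the theorems for decision trees and neural trees have a single short proof, with weaker conditions and smaller bounds. As in the original analysis, our probabilistic bounds concern a node fixed independently of the data. Lemma~\ref{lem:det} has no such restriction, and a natural next step is to combine it with uniform bounds on $\varepsilon$ to study the nodes that a forest actually selects.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:lem1}

\begin{proof}
We first check Eqn.~\eqref{eq:key}, where $s=\max(\hat p,\hat a_0)$. Definition~\ref{def:hard} gives
\[
1-\vartheta_{\kappa+1}=\min\Big(1,\frac{\hat a_0}{\hat p}\Big)=\frac{\hat a_0}{s}
\quad\text{and}\quad
\vartheta_k=\frac{\hat a_0}{s}\cdot\frac{\hat a_k}{\hat a_0}=\frac{\hat a_k}{s}\quad\text{for } k\in[\kappa]
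\]
(if $\hat a_0=0$, then $\vartheta_k$ and $\hat a_k$ both vanish). In particular, $\bm{\vartheta}\in\Delta_{\kappa+1}$. The formula for $\q$ is the definition of conditional probability.

Since $a_0\leq p$, both $\hat p$ and $\hat a_0$ are at most $p+\varepsilon$, and so $p-\varepsilon\leq\hat p\leq s\leq p+\varepsilon$. For $k=0,1,\ldots,\kappa$, we have $0\leq a_k/p\leq1$, and hence
\begin{equation}\label{eq:ratio}
\Big|\frac{\hat a_k}{s}-\frac{a_k}{p}\Big|
=\frac{1}{s}\Big|(\hat a_k-a_k)+\frac{a_k}{p}(p-s)\Big|
\leq\frac{2\varepsilon}{\hat p}\ .
\end{equation}

The expected squared loss of $\w$ in the node is $\|\w\|_2^2-2\langle\w,\q\rangle+1=\|\w-\q\|_2^2+1-\|\q\|_2^2$, so $\L^*_\C=1-\|\q\|_2^2$. As $\bm{\vartheta}$ and $\q$ are probability vectors, Eqns.~\eqref{eq:key} and~\eqref{eq:ratio} yield
\[
|\L^*_\C-\G_\C|=\Big|\sum_{k\in[\kappa+1]}(\vartheta_k-q_k)(\vartheta_k+q_k)\Big|
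\leq\frac{2\varepsilon}{\hat p}\sum_{k\in[\kappa+1]}(\vartheta_k+q_k)=\frac{4\varepsilon}{\hat p}\ .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:thm1}

\begin{proof}
Each of $\hat p,\hat a_0,\ldots,\hat a_\kappa$ is an average of at least $n$ i.i.d.\ variables in $[0,1]$. By Assumption~\ref{ass:shift}, their means are $p,a_0,\ldots,a_\kappa$. Eqn.~\eqref{eq:hoeffding} and a union bound give
\[
\Pr[\varepsilon>t]\leq 2(\kappa+2)e^{-2nt^2}=\delta\quad\text{for}\quad t=\sqrt{\frac{\ln((2\kappa+4)/\delta)}{2n}}\ .
\]
If $\varepsilon\leq t$ and $\hat p=n_{\C,u}/n_u\geq\gamma$, then Lemma~\ref{lem:det} gives $|\L^*_\C-\G_\C|\leq4t/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}\label{app:thm2}

\begin{proof}
In the notation of Eqn.~\eqref{eq:masses}, we have $\hat p=n_{\B,u}/n_u$ and $\hat a_0=(1-\theta)n_{\B,l}/n_l$. Definition~\ref{def:soft} thus reads $\vartheta_{\kappa+1}=(1-\hat a_0/\hat p)_+$ and $\vartheta_k=(1-\vartheta_{\kappa+1})\hat a_k/\hat a_0$ for $k\in[\kappa]$, and Bayes' rule gives $q_k=a_k/p$ for $k\in[\kappa]$. These identities and $0\leq\mu\leq1$ are all that Appendices~\ref{app:lem1} and~\ref{app:thm1} use about the node. Hence Lemma~\ref{lem:det} and Theorem~\ref{thm:hard} hold with $\B$ in place of $\C$.
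\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:lem2}

\begin{proof}
Let $\hat m$ be one of the $\kappa+2$ averages in Eqn.~\eqref{eq:eps}. It averages $N\geq n$ independent copies of some $Z\in[0,1]$ with mean $m$, and $\mathrm{Var}(Z)\leq m$. Take $t=\pm\lambda n/N\in[-1,1]$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, we have
\[
\E\big[e^{\pm\lambda n(\hat m-m)}\big]=\Big(\E\big[e^{t(Z-m)}\big]\Big)^N\leq(1+t^2m)^N\leq e^{\lambda^2nm}\ .
\]
We now sum over the $\kappa+2$ averages, whose means add up to $p+2a_0\leq3p$. The function $\cosh z-1$ is even and nonnegative, so
\[
\E\big[\cosh(\lambda n\varepsilon)-1\big]\leq\sum\E\big[\cosh(\lambda n(\hat m-m))-1\big]\leq\sum\big(e^{\lambda^2nm}-1\big)\leq e^{3\lambda^2np}-1\ .
\]
The last step uses $(e^u-1)+(e^v-1)\leq e^{u+v}-1$ for $u,v\geq0$. From $e^z\leq2\cosh z$, we get $\E[e^{\lambda n\varepsilon}]\leq2e^{3\lambda^2np}$. By Markov's inequality, $\lambda n\varepsilon$ exceeds $3\lambda^2np+\ln(2/\delta)$ with probability at most $\delta$.
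\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:thm3}

\begin{proof}
Let $R$ denote $|\L^*_\C-\G_\C|$ or $|\L^*_\B-\G_\B|$, so that $R\leq1$. Put $r=\sqrt{3\ln(2/\delta)/(\gamma n)}$. Since $9\sqrt3<16$, it suffices to show $R\leq9r$, and we may assume $r<1$.

Lemma~\ref{lem:max} with $\lambda=r/3$ gives $\varepsilon\leq r(p+\gamma)$ with probability at least $1-\delta$. On this event, suppose that $\hat p\geq\gamma$. From $p\leq\hat p+\varepsilon$, we get $\varepsilon\leq r(2\hat p+\varepsilon)$, that is, $(1-r)\varepsilon\leq2r\hat p$. Lemma~\ref{lem:det} then gives $(1-r)R\leq8r$, and therefore $R\leq8r+rR\leq9r$.
\end{proof}

\end{document}
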